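# Smoothing the Maximum Two Terms at a Time: Optimal Constants and Memory for Nonsmooth Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing accelerated methods for nonsmooth multiobjective optimization need a smooth substitute for the maximum of $n$ terms. Its quality is measured by its cost, the product of its error and the Euclidean Lipschitz constant of its gradient. We determine what is lost when the terms are combined two at a time. With the cubic spline used in Huang's method, the cost is $\Theta(\sqrt n)$ from left to right and $\Theta(\ln^{3/2}n)$ for the best bracketing. Over all bracketings and all continuous two-term rules, the optimal cost lies between $\frac14\ln n$ and $\frac14\ln n+\frac12$. Thus a logarithm is unavoidable, and log-sum-exp is asymptotically a factor two from optimal. We then allow $r$ real numbers to be carried from term to term, and prove that the optimal cost of a symmetric smoothing is $\Theta(1+r^{-2}\ln n)$. In particular, $\Theta(\sqrt{\ln n})$ numbers are necessary and sufficient for a symmetric one-pass smoothing whose cost is bounded independently of $n$.

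## 1. Introduction

In multiobjective optimization several criteria are minimized together, and a point is weakly Pareto optimal when no other point improves all of them. Minimax and worst-case models lead to criteria that are maxima of many terms. A basic instance is

$$\min_{x\in\mathbb R^d}\ (F_1(x),\dots,F_m(x)),\qquad F_i(x)=\max_{1\le j\le n}(A_ix+b_i)_j+g_i(x),\tag{1}$$

where the $g_i$ are closed, proper and convex.

Tanabe, Fukuda and Yamashita [17] extended the accelerated proximal gradient method to several objectives. Huang's smoothing accelerated proximal gradient method (SAPGM) [8] combines their scheme with smoothing functions in the sense of Chen [3]. Such a function has error at most $\kappa\mu$ and an $L/\mu$-Lipschitz gradient in the Euclidean norm. Rescaling $\mu$ trades $\kappa$ against $L$, so the intrinsic quantity is their product. We call $2\kappa L$ the *cost*. The usual iteration bounds for accelerated smoothing are proportional to its square root [1, 13].

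To smooth a maximum, [8, Section 6] applies the identity $\max\{a,b\}=a+\max\{b-a,0\}$ repeatedly and replaces the plus function by a cubic spline. The maxima in those experiments have two or three terms. The recipe makes sense for every $n$, and it has an attractive feature: each term is read once, and only one number is carried forward.

Two other smoothings are classical. Log-sum-exp has cost $\frac12\ln n$. It also needs only one running number, a property exploited by online softmax [12]. Mensch and Blondel [11] showed that, among separable regularizers, only entropy gives an associative smoothed maximum. The Moreau envelope, whose gradient is sparsemax [10], has cost $\frac12(1-\frac1n)$, but it involves a threshold that depends on all the terms. Pillutla et al. [14] approximate it by keeping the largest few terms, and Gonçalves et al. [6] approximate such thresholds by histograms.

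When the manner of evaluation is unrestricted, optimal smoothing has been studied in detail. Epasto et al. [5] compared error and smoothness for soft-max maps. Samakhoana and Grimmer characterized the optimal Euclidean smoothings [15] and proved logarithmic lower bounds in the $\ell_\infty$-norm [16]. In the Euclidean norm the unrestricted optimum is bounded, so these results leave the following question open.

*How much is lost by smoothing a maximum two terms at a time, and how many numbers must be carried to avoid the loss?*

We give three answers.

- Every convex smoothing assembled from continuous two-term rules has cost at least $\frac14\ln n$. An explicit rule has cost at most $\frac14\ln n+\frac12$ (Theorem 4.4).
- The spline recipe has cost $\Theta(\sqrt n)$ from left to right. We find its cost up to absolute constants for every bracketing (Theorem 4.6).
- With $r$ carried numbers, the optimal cost of a symmetric smoothing is $\Theta(1+r^{-2}\ln n)$. It tends to the unrestricted limit $\frac12$ when $n\to\infty$ and $r/\sqrt{\ln n}\to\infty$ (Theorems 5.2 and 5.4).

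Section 2 fixes notation. Section 3 describes nested smoothing, and Section 4 analyzes its cost. Section 5 treats bounded memory. Section 6 compares the constructions and applies them to (1).

## 2. Preliminary Results

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1$ for the all-ones vector, $\Delta^n$ for the standard simplex, $e_1,\dots,e_n$ for its vertices, and $\max z=\max_i z_i$.

**Definition 2.1.** A *smooth maximum* is a convex function $S:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $S-\max$ is bounded. Let $L(S)$ be the least Lipschitz constant of $\nabla S$, and put

$$E(S)=\sup(S-\max)-\inf(S-\max),\qquad C(S)=E(S)L(S).$$

We call $C(S)$ the *cost* of $S$. We call $S$ *symmetric* if it is invariant under permutations of its variables.

The cost is unchanged by $S\mapsto\mu S(\cdot/\mu)+c$ with $\mu>0$. The next lemma collects standard facts; compare [13, 15].

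**Lemma 2.2.** *Let $S$ be convex with $S-\max$ bounded, and let $H=-S^*$, where $S^*$ is the convex conjugate.*

*(i) $H$ is concave and continuous on $\Delta^n$, and*

$$S(z)=\max_{p\in\Delta^n}\{\langle p,z\rangle+H(p)\},\qquad E(S)=\max H-\min_iH(e_i).\tag{2}$$

*In particular, $S$ is nondecreasing and $S(z+t\mathbf 1)=S(z)+t$.*

*(ii) $S$ has an $L$-Lipschitz gradient if and only if $H$ is $1/L$-strongly concave.*

*(iii) If $S$ is a smooth maximum, then $C(S)\ge\frac12(1-\frac1n)\ge\frac14$. Moreover, $p=\nabla S(z)$ lies in $\Delta^n$ and satisfies*

$$\sum_ip_i(\max z-z_i)\le E(S).\tag{3}$$

*Proof.* The conjugate of $\max$ is the indicator of $\Delta^n$, so $\operatorname{dom}S^*=\Delta^n$. A closed convex function is continuous on a polytope contained in its domain. Biconjugation gives the first formula in (2). It implies $\min_iH(e_i)\le S-\max\le\max H$. The upper bound is attained at $0$, and the lower bound is approached by sending all variables but one to $-\infty$.

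Part (ii) is the duality between smoothness and strong convexity. It gives

$$H(\mathbf 1/n)\ge\frac1n\sum_iH(e_i)+\frac1{2L}\Big(1-\frac1n\Big),$$

and hence the bound on $C(S)$. Finally, $\nabla S(z)$ is the maximizer in (2), so the left side of (3) equals $\max z-S(z)+H(p)\le E(S)$. ∎

The derivative of $\mu S(z/\mu)$ in $\mu$ is $H(\nabla S(z/\mu))$. After a constant is added to $S$, this family is therefore a smoothing function in the sense of [8, Definition 2.2], with $\kappa=E(S)/2$ and $L=L(S)$.

## 3. The Nested Smoothing Method for the Maximum Function

A *bracketing* is a rooted binary tree with leaves $1,\dots,n$. We identify a node with the set of leaves below it, and write $v',v''$ for the two children of an internal node $v$. The *chain* is the bracketing whose internal nodes are $\{1,\dots,j\}$, $2\le j\le n$.

**Definition 3.1.** A function $S$ is *nested* along a bracketing if there are continuous functions $M_v:\mathbb R^2\to\mathbb R$ such that

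$$s_{\{i\}}=z_i,\qquad s_v=M_v(s_{v'},s_{v''}),\qquad S(z)=s_{\rm root}.$$

The rules $M_v$ may depend on the node and on $n$. They need not be convex, monotone or differentiable.

For $p\in\Delta^n$ put $p_v=\sum_{i\in v}p_i$ and $q_v=p_{v'}/p_v$. Suppose that

$$M_v(a,b)=\max_{0\le q\le1}\{qa+(1-q)b+h_v(q)\},\tag{4}$$

where $h_v$ is continuous and concave with $h_v(0)=h_v(1)=0$. Unfolding the recursion gives (2) with $H(p)=\sum_vp_vh_v(q_v)$. Such sums run over internal nodes, and terms with $p_v=0$ are zero. These functions $H$ are, up to sign, the dilated regularizers of Hoda et al. [7].

The binary entropy $\eta(q)=-q\ln q-(1-q)\ln(1-q)$ gives log-sum-exp for every bracketing. We propose instead

$$h_\star(q)=\tfrac14\eta(q)+\tfrac12q(1-q).$$

With $q=(1+\tanh\theta)/2$, the optimality condition in (4) becomes $\theta+\tanh\theta=2(a-b)$. Along the chain this gives the following method.

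> **Algorithm 1: Nested smoothing with the rule $h_\star$**
>
> **Input:** $z\in\mathbb R^n$. Set $s=z_1$.
>
> For $j=2,\dots,n$:
> 1. Solve $\theta+\tanh\theta=2(s-z_j)$ and set $q=(1+\tanh\theta)/2$.
> 2. Replace $s$ by $qs+(1-q)z_j+h_\star(q)$.
>
> **Output:** $S_\star(z)=s$.

## 4. The cost analysis of nested smoothing

### 4.1. Some Basic Estimates

We first show that the form (4) involves no loss of generality, apart from shifts of the variables.

**Proposition 4.1.** *Let $S$ be a nested smooth maximum. There are continuous concave functions $h_v$ on $[0,1]$, vanishing at both endpoints, such that*

$$H(p)=\sum_ip_iH(e_i)+\sum_vp_vh_v(q_v).\tag{5}$$

*Proof.* Fix a node $v$ and write $z=(y,u)$, where $y$ contains the variables in $v$. Put $S_v(y)=\lim_{t\to-\infty}S(y,t\mathbf 1)$. This is the maximum in (2) restricted to the face spanned by $v$. Hence $S_v$ is convex, $S_v-\max$ is bounded, and $S_v(y+t\mathbf 1)=S_v(y)+t$.

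We claim that $S(y,u)$ depends on $y$ only through $S_v(y)$. Both $S(y,u)$ and $S_v(y)$ depend on $y$ only through the continuous function $s_v(y)$. The level set $\{S_v=c\}$ is connected, since it is the image of the continuous map $y\mapsto y+(c-S_v(y))\mathbf 1$. The images of these level sets under $s_v$ are therefore pairwise disjoint intervals. All but countably many of them are single points.

Consequently, if $S_v(y)=S_v(\bar y)$, then $S(y+t\mathbf 1,u)=S(\bar y+t\mathbf 1,u)$ for a dense set of $t$. Letting $t\to0$ proves the claim.

Apply the claim to both children of an internal node $v$, and send the variables outside $v$ to $-\infty$. We obtain $S_v=N_v(S_{v'},S_{v''})$, where

$$N_v(a,b)=S_v\big((a-S_{v'}(0))\mathbf 1,\ (b-S_{v''}(0))\mathbf 1\big).$$

The function $N_v$ is convex and within bounded distance of $\max\{a,b\}$. By Lemma 2.2 it has the form (4) for a continuous concave $h_v$. Sending the variables of either child to $-\infty$ shows that $h_v(0)=h_v(1)=0$.

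At a leaf, $S_{\{i\}}(z_i)=z_i+H(e_i)$. Unfolding gives (2) with the right side of (5) in place of $H$. That expression is continuous and concave, being a linear function plus a sum of perspectives. It therefore equals $H$. ∎

Put $c_v=-h_v''$ at the points where the monotone right derivative of $h_v$ is differentiable. These points have full measure, and $h_v$ has a second-order Taylor expansion at each of them.

Call $v$ *active* at $p$ if both its children have positive mass. Call $\xi$ a *direction* at $p$ if $\sum_i\xi_i=0$ and $\xi_i=0$ whenever $p_i=0$. Put

$$\xi_v=\sum_{i\in v}\xi_i,\qquad \delta_v=\xi_{v'}-q_v\xi_v\quad(v\text{ active}).$$

The next lemma is the usual second-order computation for dilated regularizers; compare [7, 9].

**Lemma 4.2.** *Let $H$ have the form (5), let $\xi$ be a direction at $p$, and suppose that $c_v(q_v)$ exists at every active node. Then $H(p+t\xi)$ equals an affine function of $t$ minus $\frac12t^2Q_p(\xi)+o(t^2)$, where*

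$$Q_p(\xi)=\sum_{v\ {\rm active}}c_v(q_v)\frac{\delta_v^2}{p_v}.$$

*In particular, if $S$ is a smooth maximum, then $\|\xi\|^2\le L(S)Q_p(\xi)$. Moreover,*

$$\sum_{v\ {\rm active}}\frac{\delta_v^2}{p_vq_v(1-q_v)}=\sum_{p_i>0}\frac{\xi_i^2}{p_i}.\tag{6}$$

*For $\xi=e_i-p$ with $p_i>0$, both sides of (6) equal $(1-p_i)/p_i$.*

*Proof.* Inactive nodes contribute zero for small $t$. At an active node, $q_v$ changes by $t\delta_v/(p_v+t\xi_v)$. Expand $h_v$ and multiply by $p_v+t\xi_v$ to obtain $Q_p$. The inequality follows from Lemma 2.2(ii).

The chain rule for entropy states that $\sum_vp_v\eta(q_v)=-\sum_ip_i\ln p_i$. Differentiating twice gives (6). The last assertion follows by substitution. ∎

**Lemma 4.3.** *If all $p_i>0$ and $\xi$ is a direction at $p$, then*

$$\|\xi\|^2\le\tfrac14\|\xi\|_1^2+\sum_v\delta_v^2.$$

*Proof.* Start from the one-entry list $(\xi_{\rm root})=(0)$ and split the nodes from the top down. Splitting $v$ replaces $\xi_v$ by $q_v\xi_v+\delta_v$ and $(1-q_v)\xi_v-\delta_v$. The final list is $\xi$.

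Let $N$ be half the $\ell_1$-norm of the current list, and let $\Psi$ be its sum of squares minus $N^2$. The entries sum to zero, so $N\ge|\xi_v|$. By symmetry assume that $\xi_v\ge0$.

If both new entries are nonnegative, then $N$ is unchanged and $\Psi$ does not increase. Otherwise the new entries are $\xi_v+t$ and $-t$, with $0<t\le|\delta_v|$. Then $N$ increases by $t$, and $\Psi$ increases by

$$2\xi_vt+2t^2-2Nt-t^2\le t^2\le\delta_v^2.$$

Summing over the splits proves the lemma. ∎

### 4.2. The Optimal Cost

**Theorem 4.4.** *For every $n\ge2$:*

*(i) the function $S_\star$ is a smooth maximum with $C(S_\star)\le\frac14\ln n+\frac12$;*

*(ii) every nested smooth maximum satisfies $C(S)\ge\frac14\ln n$.*

*Proof.* (i) We have $-h_\star''(q)=1+\frac1{4q(1-q)}$. Let $p$ have positive entries. By (6), the bound $p_v\le1$, the Cauchy–Schwarz inequality and Lemma 4.3,

$$Q_p(\xi)\ge\frac14\sum_i\frac{\xi_i^2}{p_i}+\sum_v\delta_v^2\ge\frac14\|\xi\|_1^2+\sum_v\delta_v^2\ge\|\xi\|^2.$$

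By continuity, $H$ is $1$-strongly concave on $\Delta^n$, so $L(S_\star)\le1$. At the node $v=\{1,\dots,j\}$ we have $p_vq_v(1-q_v)\le p_j$. Hence

$$0\le H(p)\le-\frac14\sum_ip_i\ln p_i+\frac12\sum_{j\ge2}p_j\le\frac14\ln n+\frac12.$$

(ii) Rescale so that $L(S)=1$, and use (5). We compare each $h_v$ with $\eta/4$. A rule may have less curvature than $\eta/4$ near an endpoint, but smoothness limits the total size of these regions along each path of the tree.

*Step 1: one node.* Let $p$ be supported on two leaves $i\in v'$ and $j\in v''$, and take $\xi=e_i-e_j$. Lemma 4.2 gives

$$c_v\ge2\quad\text{almost everywhere}.\tag{7}$$

*Step 2: one path.* For a child $w$ of $v$, put $c^w(t)=c_v(t)$ if $w=v'$, and $c^w(t)=c_v(1-t)$ if $w=v''$. Let $a_w$ be the supremum of the $t\in(0,\frac12]$ at which $c^w(t)$ exists and

$$c^w(t)<\frac1{4t(1-t)}.\tag{8}$$

Set $a_w=0$ if there is no such $t$. Let $\mathcal W_i$ be the set of siblings of the nodes on the path from leaf $i$ to the root. We claim that

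$$\prod_{w\in\mathcal W_i}(1-a_w)\ge\frac12.\tag{9}$$

Suppose not. For the $w\in\mathcal W_i$ with $a_w>0$, choose $t_w\in(0,\frac12]$ satisfying (8) and $\prod(1-t_w)<\frac12$. Order these nodes from the leaf upward, and keep the shortest initial segment whose product is below $\frac12$. Let $t$ be the last value kept.

Define $p$ by sending unit mass from the root toward $i$. At the parent of each kept node $w$, divert the fraction $t_w$ to a single leaf of $w$. The active nodes are exactly these parents. One leaf other than $i$ has mass $t$, and

$$\tfrac12(1-t)\le p_i<\tfrac12.$$

Thus $p_i\ge\frac14$ and $0<1-2p_i\le t$. With $\xi=e_i-p$, Lemma 4.2 and (8) give

$$(1-p_i)^2+t^2\le\|\xi\|^2\le Q_p(\xi)<\frac{1-p_i}{4p_i}.$$

On the other hand,

$$\frac{1-p_i}{4p_i}=(1-p_i)^2+\frac{(1-p_i)(1-2p_i)^2}{4p_i}\le(1-p_i)^2+t^2.$$

This contradiction proves (9).

*Step 3: integration.* Let $G(q,t)=\min\{t(1-q),q(1-t)\}$ be the Green function of $[0,1]$. The distributional second derivative of $-h_v$ dominates $c_v(t)\,dt$. Hence

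$$h_v(q)\ge\int_0^1G(q,t)c_v(t)\,dt,\qquad \eta(q)=\int_0^1\frac{G(q,t)}{t(1-t)}\,dt.$$

Put $\omega(t)=2-\frac1{4t(1-t)}$ on $[\frac14,\frac34]$, and $\omega=0$ elsewhere. Then $0\le\omega\le2$. By (7) and the definition of $a_w$, almost everywhere

$$c_v(t)\ge\frac{\mathbb 1_{(a_{v'},\,1-a_{v''})}(t)}{4t(1-t)}+\omega(t).$$

For $t\in[\frac14,\frac34]$ we have

$$G(q,t)+G(q,1-t)=\min\{q,1-q,t,1-t\}\ge q(1-q).$$

Also, $\omega$ is symmetric about $\frac12$ and $\int\omega=1-\frac12\ln3>0.45$. Use $G\le t(1-q)$ on the left omitted interval and $G\le q(1-t)$ on the right one. This gives

$$h_v(q)\ge\frac{\eta(q)}4-\frac{1-q}4\ln\frac1{1-a_{v'}}-\frac q4\ln\frac1{1-a_{v''}}+0.225\,q(1-q).$$

Take $p=\mathbf 1/n$ and $q=q_v$, multiply by $p_v$, and sum. By (9), the subtracted terms add up to

$$\frac14\sum_ip_i\sum_{w\in\mathcal W_i}\ln\frac1{1-a_w}\le\frac14\ln2.$$

By (2) and (5), $E(S)\ge\sum_vp_vh_v(q_v)$. Moreover, (7) gives $h_v(q)\ge q(1-q)$. Therefore

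$$E(S)\ge\max\Big\{\Gamma,\ \frac14\ln\frac n2+0.225\,\Gamma\Big\},\qquad\Gamma=\frac1n\sum_v\frac{|v'||v''|}{|v|}.\tag{10}$$

*Step 4: the additive constant.* Let $\mathcal H_j$ be the $j$th harmonic number. For positive integers $a,b$,

$$\frac{ab}{a+b}=\sum_{j=1}^a\frac{b^2}{(b+j)(b+j-1)}\ge\sum_{j=1}^a\frac b{j(b+j)}=\mathcal H_a+\mathcal H_b-\mathcal H_{a+b}.$$

Summing over the tree gives $\Gamma\ge1-\mathcal H_n/n$. This bound increases with $n$. At $n=2,3,5,9$ it exceeds $\frac14\ln2$, $\frac14\ln4$, $\frac14\ln8$, $\frac14\ln14$, respectively. So the first term in (10) suffices for $n\le14$.

For $n\ge15$ we have $\Gamma>0.778$, and $0.225\cdot0.778>\frac14\ln2$. The second term then suffices. ∎

**Remark 4.5.** The gain over log-sum-exp sacrifices little in the $\ell_\infty$-norm. For $S_\star$, the function $H$ is one quarter of the entropy plus a concave function. By Pinsker's inequality, $\nabla S_\star$ is $4$-Lipschitz from $\ell_\infty$ to $\ell_1$. The corresponding cost is at most $\ln n+2$, against $\ln n$ for log-sum-exp.

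### 4.3. The Cubic Spline

At $\mu=1$, the rule of [8] is $M(a,b)=a+\phi(b-a)$, where

$$\phi(t)=t_++\tfrac16(1-|t|)_+^3.$$

The third branch printed in [8] has $(z+\mu)^3$ where continuity requires $(\mu-z)^3$; we use the corrected formula. If $q=\phi'(t)$, then

$$\phi''(t)=\sqrt{2\min\{q,1-q\}}.\tag{11}$$

The rule has the form (4), and $-h''(q)$ is the reciprocal of (11) for $0<q<1$.

Let $D$ be the depth of the bracketing. Its *Strahler number* $\tau$ is the value at the root of the recursion

$$\tau_{\rm leaf}=0,\qquad\tau_v=\max\{\tau_{v'},\ \tau_{v''},\ 1+\min(\tau_{v'},\tau_{v''})\}.$$

**Theorem 4.6.** *Let $S$ be obtained by nesting the cubic spline rule. Then*

$$\tfrac1{13}\,\tau\sqrt D\le C(S)\le2\tau\sqrt D.$$

*In particular, the chain has cost $\Theta(\sqrt n)$, and the least cost over all bracketings is $\Theta(\ln^{3/2}n)$.*

*Proof.* The rule is symmetric and nondecreasing. It satisfies $M(a,a)=a+\frac16$ and equals $\max\{a,b\}$ when $|a-b|\ge1$. Hence

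$$\max\{a,b,\tfrac16+\min(a,b)\}\le M(a,b)\le\max\{a,b,1+\min(a,b)\}.$$

Since $E(S)=S(0)$, induction gives $\tau/6\le E(S)\le\tau$.

To bound $L(S)$ from above, put $u_v=\nabla s_v$ and $\Sigma_v=\operatorname{diag}(u_v)-u_vu_v^\top$. Write $u_v=qu_{v'}+(1-q)u_{v''}$ and $y=u_{v'}-u_{v''}$. Then $\|y\|^2\le2$, and

$$\nabla^2s_v=q\nabla^2s_{v'}+(1-q)\nabla^2s_{v''}+\phi''\,yy^\top,$$

$$\Sigma_v=q\Sigma_{v'}+(1-q)\Sigma_{v''}+q(1-q)\,yy^\top.$$

By (11), $\phi''\le\rho q(1-q)+1/\rho$ for every $\rho>0$. Induction gives

$$\nabla^2S\preceq\rho\,\Sigma_{\rm root}+(2D/\rho)I.$$

Gershgorin's theorem gives $\|\Sigma_{\rm root}\|\le\frac12$. Taking $\rho=2\sqrt D$ yields $L(S)\le2\sqrt D$.

For the lower bound, take a leaf $i$ of depth $D$. Define $p$ by diverting the fraction $t=1/(2D)$ to one leaf of each node in $\mathcal W_i$. Then $p_i=(1-t)^D\in[\frac12,e^{-1/2}]$. At every active node, $c_v(q_v)q_v(1-q_v)\le1/(2\sqrt D)$. Lemma 4.2 with $\xi=e_i-p$ gives

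$$(1-p_i)^2\le\frac{L(S)}{2\sqrt D}\cdot\frac{1-p_i}{p_i}.$$

Thus $L(S)\ge0.47\sqrt D$, and the two bounds on $C(S)$ follow.

The chain has $\tau=1$ and $D=n-1$. For any bracketing, one child of the root has Strahler number below $\tau$. Induction and Pascal's rule give $n\le\sum_{j\le\tau}\binom Dj\le(eD/\tau)^\tau$. Hence

$$\ln n\le3\tau(D/\tau)^{1/3}=3(\tau\sqrt D)^{2/3}.$$

A balanced tree has $\tau\le D=\lceil\log_2n\rceil$ and attains this order. ∎

## 5. Efficient computation with bounded memory

By Theorem 4.4, carrying one number forces a logarithm. We now allow several.

**Definition 5.1.** A function $S$ has *memory* $r$ if, for each $j<n$, there is a continuous map $\Phi_j:\mathbb R^j\to\mathbb R^r$ such that $S(z)$ depends on $z_1,\dots,z_j$ only through $\Phi_j(z_1,\dots,z_j)$.

This includes every exact one-pass evaluation with $r$ real registers and continuous updates. Continuity prevents several real numbers from being encoded in the digits of one.

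### 5.1. A One-Pass Construction

Dualizing the constraint $\sum_ip_i=1$ writes the Moreau envelope as $\min_t\{t+\frac12\sum_i(z_i-t)_+^2\}$. This is the optimized certainty equivalent form of Ben-Tal and Teboulle [2]. We modify the summand so that its left tail is an exponential polynomial, using Erlang's classical approximation of a constant by a sum of exponential variables.

Fix an integer $k\ge2$. Let $Y$ be the sum of $k$ independent exponential variables of rate $k^2$, so that $\mathbb EY=1/k$. Define

$$\psi(x)=\tfrac12\mathbb E(x+Y)_+^2,\qquad S^{(k)}(z)=\min_{t\in\mathbb R}\Big\{t+\sum_i\psi(z_i-t)\Big\}.\tag{12}$$

For $x\ge0$ we have $\psi(x)=\frac12(x+1/k)^2+1/(2k^3)$. For $x\le0$, integration against the density of $Y$ gives

$$\psi(x)=\frac{e^{k^2x}}{2k^4}\sum_{l=0}^{k-1}(k-l)(k-l+1)\frac{(-k^2x)^l}{l!}.\tag{13}$$

Consider a set of terms that are all at most $t$. By (13) and the binomial theorem, their contribution to (12) is an explicit linear combination of their $k$ moments $\sum z_i^le^{k^2z_i}$, $0\le l<k$. The coefficients depend only on $t$ and $k$.

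> **Algorithm 2: One-pass smoothing with $2k$ numbers**
>
> **Input:** $z_1,\dots,z_n$, with $n\ge k$. Start with an empty list and $\beta_0=\dots=\beta_{k-1}=0$.
>
> 1. Insert the terms into the list one at a time. Whenever it has $k+1$ entries, remove a smallest entry $a$ and add $a^le^{k^2a}$ to each $\beta_l$.
> 2. Minimize the objective in (12) over $t\ge z_{(k)}$, the smallest stored entry. Evaluate the contribution of the removed terms from the moments $\beta_l$.
>
> **Output:** the minimum value.

If $n<k$, all terms are stored and (12) is used directly.

**Theorem 5.2.** *The function $S^{(k)}$ is a symmetric smooth maximum. Moreover:*

*(i) Algorithm 2 computes it exactly, and it has memory $2k$;*

*(ii) $L(S^{(k)})\le1$ and*

$$C(S^{(k)})\le\frac12+\frac2{5k}+\frac{2\ln n}{k^2}.$$

*Proof.* We have $\psi'(x)=\mathbb E(x+Y)_+$ and $\psi''(x)=\mathbb P(Y>-x)\in(0,1]$. Thus (12) has a unique minimizer $t_*$, determined by $\sum_i\psi'(z_i-t_*)=1$.

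Symmetry is clear, and partial minimization preserves convexity. Using $t_*$ as a trial point at $z+\xi$ gives

$$S^{(k)}(z+\xi)\le S^{(k)}(z)+\sum_i\psi'(z_i-t_*)\xi_i+\tfrac12\|\xi\|^2.$$

Hence $S^{(k)}$ is differentiable, with $\partial_iS^{(k)}=\psi'(z_i-t_*)$ and a $1$-Lipschitz gradient.

(i) If $t_*<z_{(k)}$, then $k$ of the numbers $\psi'(z_i-t_*)$ exceed $\psi'(0)=1/k$. This is impossible, so Step 2 finds the unconstrained minimum. For $t\ge z_{(k)}$, formula (13) applies to every removed term. After any fixed number of terms, the sorted list and the moments are continuous functions of those terms, because order statistics are continuous.

(ii) Since $\frac12u_+^2\ge u-\frac12$, we have $\psi(x)\ge x+\frac1k-\frac12$. Keeping only the largest term in (12) gives

$$S^{(k)}(z)-\max z\ge\frac1k-\frac12.$$

Put $\lambda=k^2/2\ge2$. Then $\mathbb Ee^{\lambda Y}=2^k$ and $u_+^2\le4(e\lambda)^{-2}e^{\lambda u}$. Choose $s$ with $\lambda s=\ln n+k\ln2-1$. It follows that

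$$n\psi(-s)\le\frac{2n\,2^ke^{-\lambda s}}{e^2\lambda^2}=\frac2{e\lambda^2}\le\frac1\lambda.$$

Taking $t=\max z+s$ in (12) gives

$$S^{(k)}(z)-\max z\le s+\frac1\lambda=\frac{2\ln n}{k^2}+\frac{2\ln2}k.$$

Subtract the two bounds and use $2\ln2-1<\frac25$. ∎

The summaries of two blocks of terms can be merged. One adds the moments, joins the lists, and moves all but the $k$ largest entries into the moments. This operation is associative and commutative, so the terms may be combined two at a time under any bracketing.

### 5.2. A Matching Lower Bound

We will show that memory $r$ forces the gradient coordinates of a symmetric smoothing to satisfy a linear recurrence of order at most $r$. The following lemma limits how fast such a sequence can decay after a nearly flat stretch. It is in the spirit of Turán's power sum estimates [18], and its proof uses the classical device of choosing a circle away from the zeros of a polynomial.

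**Lemma 5.3.** *Let $r\ge1$, $N\ge8r$, and $a_0\ge a_1\ge\dots\ge a_N\ge0$. Suppose that a nonzero $\nu\in\mathbb R^{r+1}$ satisfies $\sum_{l=0}^r\nu_la_{j+l}=0$ for $0\le j\le N-r$. Then*

$$a_{8r}\le\tfrac14a_0+e^{2N}a_{N-r+1}.$$

*Proof.* Put $P(x)=\sum_{j=0}^Na_jx^j$ and $V(x)=\sum_{l=0}^r\nu_lx^{r-l}$. The coefficients of $PV$ in degrees $r,\dots,N$ vanish. The remaining coefficients involve only the $a_j$ with $j<r$ or $j>N-r$. On a complex circle $|x|=\varrho\ge e$, therefore,

$$|P(x)V(x)|\le\|V\|_\varrho\big(a_0\varrho^r+2a_{N-r+1}\varrho^N\big),\qquad\|V\|_\varrho=\sum_l|\nu_l|\varrho^{r-l}.$$

Let $\zeta$ run over the at most $r$ roots of $V$, with multiplicity. Factoring $V$ gives

$$\frac{\|V\|_\varrho}{|V(x)|}\le\prod_\zeta\frac{\varrho+|\zeta|}{\big|\varrho-|\zeta|\big|}.$$

For $b>0$,

$$\int_0^\infty\ln\frac{\varrho+b}{|\varrho-b|}\,\frac{d\varrho}\varrho=\frac{\pi^2}2<5.$$

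The integrand is nonnegative, and it vanishes when $b=0$. Since $\int_e^{e^2}d\varrho/\varrho=1$, some $\varrho\in[e,e^2]$ makes the product at most $e^{5r}$. Cauchy's coefficient estimate on that circle gives

$$a_{8r}\le e^{5r}\varrho^{-8r}\big(a_0\varrho^r+2a_{N-r+1}\varrho^N\big)\le e^{-2r}a_0+2e^{-3r}e^{2N}a_{N-r+1}.$$

This implies the assertion. ∎

**Theorem 5.4.** *Let $n\ge2$ and $r\ge1$. Every symmetric smooth maximum with memory $r$ satisfies*

$$C(S)\ge\frac{\ln n}{6400\,r^2}.$$

*Consequently, the infimum of the cost over this class is $\Theta(1+r^{-2}\ln n)$, with absolute constants.*

*Proof.* Rescale so that $L(S)=1$, and write $E=E(S)\ge\frac14$. Set

$$B=8r,\qquad\varepsilon=\frac1{16B^2},\qquad J_0=\lceil2E/\varepsilon\rceil,\qquad J=J_0+B.$$

Then $J\le32B^2E+B+1\le33B^2E$, so $3J\le6336\,r^2E$. It suffices to prove that $n\le e^{3J}$. We may assume that $n\ge2(J+1)$.

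*Step 1: a relation among partial derivatives.* We use the Borsuk–Ulam theorem as in the theory of continuous widths [4]: every continuous map from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$ identifies a pair of antipodal points.

Let $y=(0,-\varepsilon,\dots,-r\varepsilon)$. For each $\theta>0$ there is a unit vector $\nu^\theta$ with

$$\Phi_{r+1}(y+\theta\nu^\theta)=\Phi_{r+1}(y-\theta\nu^\theta).$$

Hence $S(y+\theta\nu^\theta,u)=S(y-\theta\nu^\theta,u)$ for all $u\in\mathbb R^{n-r-1}$. Let $\theta\to0$ along a sequence on which $\nu^\theta$ converges to a unit vector $\nu=(\nu_0,\dots,\nu_r)$. The gradient of $S$ is continuous and unchanged by a common shift of all variables. Thus

$$\sum_{l=0}^r\nu_l\,\partial_{l+1}S(y+t\mathbf 1,u)=0\qquad\text{for all }t\text{ and }u.\tag{14}$$

*Step 2: a test point.* Let $z$ have entries $0,-\varepsilon,\dots,-J\varepsilon$, followed by $n-J-1\ge n/2$ copies of $-J_0\varepsilon$. Let $\pi_j$ be the partial derivative of $S$ at $z$ with respect to an entry equal to $-j\varepsilon$. By symmetry, this is well defined.

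A permutation brings any $r+1$ consecutive levels to the first positions. So (14) gives

$$\sum_{l=0}^r\nu_l\pi_{j+l}=0\qquad(0\le j\le J-r).\tag{15}$$

Exchanging two entries of $z$ exchanges the corresponding gradient coordinates. Since $\nabla S$ is monotone and $1$-Lipschitz,

$$0\le\pi_j-\pi_{j+1}\le\varepsilon.\tag{16}$$

The gradient lies in the simplex. By (3), the entries at most $-J_0\varepsilon\le-2E$ have total weight at most $\frac12$. Hence

$$\pi_{J_0}\le\frac2n,\qquad\sum_{j<J_0}\pi_j\ge\frac12.\tag{17}$$

*Step 3: a nearly flat stretch.* Let $j_*$ be the first index $j\in\{0,B,2B,\dots\}$ below $J_0$ with $\pi_{j+B}\ge\pi_j/2$. Put $j_*=J_0$ if there is none.

If $j_*>0$, then (16) gives $\pi_0<2(\pi_0-\pi_B)\le2B\varepsilon$. Before $j_*$, the sequence at least halves from each multiple of $B$ to the next. Therefore

$$\sum_{j<j_*}\pi_j\le2B\pi_0\le4B^2\varepsilon=\frac14.$$

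If $j_*=0$, this sum is empty. In either case (17) implies $j_*<J_0$ and $\pi_{j_*}\ge1/(4J_0)$.

*Step 4: decay.* By (15) and (16), Lemma 5.3 applies to $a_j=\pi_{j_*+j}$ with $N=J-j_*$. Since $\pi_{J-r+1}\le\pi_{J_0}\le2/n$, it gives

$$\frac12\pi_{j_*}\le\frac14\pi_{j_*}+\frac{2e^{2J}}n.$$

Thus $n\le32J_0e^{2J}\le e^{3J}$, where the last step uses $J\ge8$. This proves the lower bound.

Together with $C(S)\ge\frac14$, it gives $C(S)=\Omega(1+r^{-2}\ln n)$. For the matching upper bound, use log-sum-exp when $r\le3$, and Theorem 5.2 with $k=\lfloor r/2\rfloor$ when $r\ge4$. ∎

## 6. Comparison and application

The table compares the constructions. Its last column evaluates the formulas and proved bounds; it does not report experiments.

| Smoothing | Cost | At $n=10^6$ |
|---|---|---|
| Cubic spline, left to right | $\Theta(\sqrt n)$ | $\ge76$ |
| Log-sum-exp | $\frac12\ln n$ | $6.91$ |
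| Algorithm 1 | $\le\frac14\ln n+\frac12$ | $\le3.96$ |
| Every nested smooth maximum | $\ge\frac14\ln n$ | $\ge3.45$ |
| Algorithm 2, carrying $2k$ numbers | $\le\frac12+\frac2{5k}+\frac{2\ln n}{k^2}$ | $\le0.82$ for $k=10$ |
| Unrestricted optimum | $\frac12(1-\frac1n)$ | $0.50$ |

We return to (1), with the merit function

$$u_0(x)=\sup_y\min_i\,[F_i(x)-F_i(y)].$$

Assume that $\|A_i\|\le a$ in the spectral norm, and that the $g_i$ have a common compact domain of diameter $R$. For convex smooth parts with $\ell$-Lipschitz gradients, the accelerated method of [17, Section 5], started in this domain, has merit value at most $2\ell R^2/(N+1)^2$ after $N$ iterations.

Following the standard reduction [1, 13], apply it to the smooth parts $\mu S((A_ix+b_i)/\mu)$, with $\ell=a^2L(S)/\mu$. The smoothed and original merit functions differ by at most $\mu E(S)$. The best fixed $\mu$ therefore gives

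$$u_0(x^N)\le\mu E(S)+\frac{2a^2R^2L(S)}{\mu(N+1)^2}=\frac{2\sqrt{2C(S)}\,aR}{N+1}.\tag{18}$$

For the spline chain, this guarantee contains a factor of order $n^{1/4}$. For every nested smoothing, it contains a factor of order at least $\sqrt{\ln n}$. Algorithm 2 with $k=\lceil2\sqrt{\ln n}\rceil$ has cost at most $\frac65$, and gives

$$u_0(x^N)\le\frac{3.1\,aR}{N+1}.$$

Each gradient can be computed in the same single pass over the rows of $A_i$. One stores the rows of the $k$ largest terms, together with $k$ vector moments in which each removed row is weighted by $z_j^le^{k^2z_j}$. These suffice because the derivative of (13) is an exponential polynomial of the same form.

This comparison concerns the guarantee (18), and does not give lower bounds on the number of iterations of an algorithm. When the row norms of $A_i$ are much smaller than its spectral norm, an $\ell_\infty$ analysis can be preferable [15]; Remark 4.5 applies in that case.

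## 7. Conclusions

Smoothing a maximum two terms at a time has optimal Euclidean cost $\frac14\ln n$, up to an additive $\frac12$. The left-to-right cubic spline is polynomially worse, and log-sum-exp is asymptotically worse by a factor two. Among symmetric smoothings, carrying $r$ numbers reduces the logarithmic term by a factor of order $r^2$, and this order cannot be improved.

Two questions remain. We have not determined the additive constant in Theorem 4.4 or the sharp constant in Theorem 5.4. The proof of Theorem 5.4 also uses symmetry, and for $r\ge2$ we do not know whether a smoothing that depends on the order of its terms can do better.
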